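# Number of Distinct Scales and Convergence Rate of Misspecified Multiple Kernel Additive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian variant of Multiple Kernel Learning (MKL) gives every kernel its own scale parameter. We ask how many different scales are needed when the $d$ active kernels are identical and the $d$ components are equally smooth. If the components belong to the RKHS, one scale is enough. We show that if they are rougher, the worst-case fixed design risk with $L$ distinct scales is $d^{1+\gamma_L}$ times the single kernel rate, for an explicit strictly decreasing sequence $\gamma_L$. Except at one borderline smoothness, the best rate requires $\log\log d/|\log q|+O(1)$ scales, where $q$ is the odds ratio of the interpolation exponent to the entropy exponent. The lower bound holds even if an oracle chooses the scales. We also prove that no convex symmetric penalty on the norms of the components improves on a single scale. Consequently Bayesian-MKL outperforms the standard convex MKL methods by a power of $d$, even when there are no variables to select.

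**Keywords:** PAC-Bayes, Multiple Kernel Learning, Gaussian Process, Additive Model, Smoothing Parameter, Interpolation Space

## 1. Introduction

An additive model fits a sum $\sum_m f_m(x^{(m)})$, and a kernel method for it has one smoothing parameter per component. In practice these parameters are often tuned separately (Gu and Wahba, 1991), and Multiple Kernel Learning (MKL) can be viewed as a way of doing so (Bach et al., 2004). The usual justification is that the components differ in size or smoothness. When they do not differ, it is natural to expect that a common value is as good as any other choice.

Our starting point is the *Bayesian-MKL* estimator of Suzuki (2012), in which each component has a Gaussian process prior with an independent random scale. Suppose that $d$ components are active and that $r_n$ is the rate for one of them. Without any condition on the design, Suzuki proved the bound $d\,r_n$, plus a selection term, when the components belong to their Reproducing Kernel Hilbert Spaces (RKHSs). In the *misspecified* situation, where they belong only to an interpolation space, his bound is $d^2r_n$, because the biases of the components may add up. His proof gives equal scales to equally smooth components. This leads to our question: in a problem that is symmetric among the components, does it matter that the prior allows their scales to differ, and how many different values are needed?

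For a single kernel, one well-chosen scale is known to compensate for an oversmooth specification (Steinwart et al., 2009; Szabó et al., 2013; Rousseau and Szabó, 2017). For many kernels, rates linear in $d$ are known under correct specification or under conditions on the design (Meier et al., 2009; Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Suzuki and Sugiyama, 2013; Tan and Zhang, 2019). Yang and Tokdar (2015) studied minimax rates and adaptive additive Gaussian process priors. Ferrere et al. (2026) studied a growing number of components under an unknown dependent design. As far as we know, the effect of the number of distinct scales has not been considered. We obtain the following results.

(i) We determine the exact worst-case rate $d^{1+\gamma_L}r_n$ attainable with $L$ distinct scales, uniformly in $L$. A version of Bayesian-MKL with $L$ scales attains it without knowing the smoothness. The lower bound holds on an instance with identical kernels, identical components and a cyclically symmetric design. It follows that order $\log\log d$ scales are necessary and sufficient.

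(ii) We show that every MKL method with a convex symmetric penalty on the empirical and RKHS norms is subject to the lower bound for $L=1$, however it is tuned. The original Bayesian-MKL attains the rate for $L=\infty$, and its posterior does so by making the scales very unequal.

Several ideas are borrowed. The upper bound uses Maurey's sampling argument (Pisier, 1981) on a randomized telescoping sum, as in unbiased Monte Carlo estimation (McLeish, 2011; Rhee and Glynn, 2015). The lower bounds use aliasing on a lattice design, a familiar tool in experimental design (Riccomagno et al., 1997). The recursion that produces $\log\log d$ resembles the one for batched bandits (Perchet et al., 2016). Lower bounds for whole classes of penalized estimators were proved for sparse linear regression by Zhang et al. (2017). There the difficulty is variable selection, whereas in our examples every variable is active.

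## 2. Preliminary

This section describes the model and the estimators.

### 2.1. Problem Settings

We observe $y_i=f^{\rm o}(x_i)+\xi_i$, $i=1,\dots,n$, at fixed points $x_i\in\mathcal X_1\times\dots\times\mathcal X_M$, and write $Y=(y_i)_{i=1}^n$. A function is identified with its values on the design, and $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$. We compare $f^{\rm o}$ with an additive function
$$f^*(x)=\sum_{m\in I_0}f_m^*(x^{(m)}),\qquad d:=|I_0|\ge2 .$$
Let $k_m$ be a kernel on $\mathcal X_m$ with RKHS $\mathcal H_m$, and let $K_m$ be its Gram matrix divided by $n$. Fix $s,\theta\in(0,1)$.

**Assumption 1** *For every $m\in I_0$:*

*(a) the $j$-th largest eigenvalue of $K_m$ is at most $C_0j^{-1/s}$;*

*(b) for every $\tau>0$ there is $h_m(\tau)\in\mathcal H_m$ such that*
$$\|f_m^*-h_m(\tau)\|_\infty\le R\tau^{-\theta/2},\qquad \|h_m(\tau)\|_{\mathcal H_m}\le R\tau^{(1-\theta)/2}.$$

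This covers the misspecified situation of Suzuki (2012, Theorem 6) with a common $s$. Up to a factor of two in $R$, (b) says that $f^*_m$ has norm at most $R$ in $[L_\infty,\mathcal H_m]_{\theta,\infty}$. Condition (a) holds on every design if the unit ball of $\mathcal H_m$ has sup-norm entropy $O(\epsilon^{-2s})$. Indeed, its restriction to the design contains a $j$-dimensional ball whose squared radius is the $j$-th eigenvalue, and covering that ball at half its radius takes at least $2^j$ balls.

The single kernel rate is
$$r_n:=n^{-\theta/(s+\theta)}.$$
Throughout, positive constants $c,C$ depend only on $s,\theta,C_0,R$ and on the parameters $\sigma,\beta,\zeta$ introduced below. They do not depend on $n,d,M,L$ or the design.

### 2.2. Scales and Ridge Regression

For weights $t\in[0,\infty)^M$, put $U_t=\sum_mt_mK_m$ and $S_t=U_t(I+U_t)^{-1}$. Then $S_tY$ is the additive ridge estimator with penalty $\sum_m\|h_m\|_{\mathcal H_m}^2/t_m$, where $t_m=0$ forces $h_m=0$. Define
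$$B(f,t):=\langle f,(I+U_t)^{-1}f\rangle_n=\min_{h_m\in\mathcal H_m}\Big\{\Big\|f-\sum_mh_m\Big\|_n^2+\sum_m\frac{\|h_m\|^2_{\mathcal H_m}}{t_m}\Big\}\tag{1}$$
and $D(t):=\log\det(I+U_t)$. If $t$ is supported on $I_0$, subadditivity of the log-determinant gives
$$D(t)\le\sum_m\int_0^\infty\log(1+C_0t_mx^{-1/s})\,{\rm d}x\le C\sum_mt_m^s.\tag{2}$$
For $L\in\{1,2,\dots,\infty\}$, let $\mathcal T_L$ be the set of weight vectors with at most $L$ distinct nonzero values.

### 2.3. Bayesian Multiple Kernel Learning with $L$ Scales

Fix $\zeta\in(0,1)$. The prior $\Pi_L$ is generated as follows.

1. Draw $I\subset\{1,\dots,M\}$ with probability $\pi_I=\zeta^{|I|}\binom M{|I|}^{-1}/\sum_{j=0}^M\zeta^j$.
2. Draw $L$ independent standard exponential variables. Each $m\in I$ picks one of them, uniformly and independently, as its scale $\lambda_m$. For $L=\infty$, draw the $\lambda_m$ independently.
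3. Let $f=\sum_{m\in I}f_m$, where the $f_m$ are independent centered Gaussian processes with covariances $k_m/\lambda_m$.

The posterior is $\Pi_L({\rm d}f|Y)\propto\exp(-n\|Y-f\|_n^2/\beta)\,\Pi_L({\rm d}f)$, and $\hat f_L$ denotes its mean. The estimator $\hat f_\infty$ is exactly the Bayesian-MKL of Suzuki (2012).

Put $t_m=2n/(\beta\lambda_m)$ for $m\in I$ and $t_m=0$ otherwise. Let $\nu_L$ be the law of $t$, which is supported on $\mathcal T_L$. Given $t$, the values of $f$ on the design have law $\mathcal N(0,\frac\beta2U_t)$, and the posterior mean is $S_tY$.

## 3. Noise Assumption and PAC-Bayesian Bound

**Assumption 2** *The $\xi_i$ are independent, ${\rm E}e^{a\xi_i}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$, and $\beta\ge4\sigma^2$.*

The next inequality is of a standard type (Catoni, 2004; Zhang, 2006). We include its short proof.

**Theorem 1** *Under Assumption 2,*
$${\rm E}\int\|f-f^{\rm o}\|_n^2\,\Pi_L({\rm d}f|Y)\le-\frac{2\beta}n\log\int\exp\Big(-\frac n\beta B(f^{\rm o},t)-\frac12D(t)\Big)\nu_L({\rm d}t).$$

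**Proof** Put $w(f)=n\|f-f^{\rm o}\|_n^2/\beta$ and $\Lambda(f)=2n\langle\xi,f-f^{\rm o}\rangle_n/\beta-w(f)$. The posterior is proportional to $e^\Lambda\Pi_L$, so Jensen's inequality gives
$$\int\frac w2\,{\rm d}\Pi_L(\cdot|Y)\le\log\int e^{\Lambda+w/2}{\rm d}\Pi_L-\log\int e^{\Lambda}{\rm d}\Pi_L .$$
Since ${\rm E}e^{\Lambda(f)+w(f)/2}\le1$, the first logarithm has nonpositive expectation. Jensen's inequality under the probability measure proportional to $e^{-w}\Pi_L$ gives ${\rm E}\log\int e^\Lambda{\rm d}\Pi_L\ge\log\int e^{-w}{\rm d}\Pi_L$. Given $t$, the last integral is Gaussian and equals $\exp(-nB(f^{\rm o},t)/\beta-D(t)/2)$. ∎

## 4. Main Results

The rates are expressed through
$$u=\frac{\theta(1-s)}{s+\theta},\qquad v=\frac{s(1-\theta)}{s+\theta},\qquad q=\frac uv,\qquad \gamma_L=\frac{v}{1+q+\dots+q^{L-1}}.$$
The sequence $\gamma_L$ decreases to $\gamma_\infty=\max(s-\theta,0)/(s+\theta)$. For $\theta\ne s$,
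$$\gamma_L-\gamma_\infty=\frac{|\theta-s|}{\theta+s}\cdot\frac1{e^{L|\log q|}-1}.\tag{3}$$

### 4.1. General Results

The results of this subsection hold for every design. The first one says that good weights can be drawn at random, without looking at the data.

**Theorem 2 (Random weights)** *Suppose Assumption 1 holds and $\theta\neq s$. For every $L\le\infty$ there is a distribution on at most $L$ points of $[n^{1/(s+\theta)},\infty)$, depending only on $n,d,L,s,\theta$, with the following property. If $t_m$, $m\in I_0$, are drawn independently from it and the other weights are zero, then*
$${\rm E}_t\Big[B(f^*,t)+\frac1n\sum_mt_m^s\Big]\le Cd^{1+\gamma_L}r_n.$$
*If also Assumption 2 holds and $f^{\rm o}=f^*$, then ${\rm E}\|S_tY-f^{\rm o}\|_n^2\le Cd^{1+\gamma_L}r_n$.*

The proof is in Appendix A. The posterior attains the same rate without knowing $\theta$ or $I_0$.

**Theorem 3 (Convergence rate with $L$ scales)** *Suppose Assumptions 1 and 2 hold and $\theta\ne s$. For $L<\infty$,*
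$${\rm E}\int\|f-f^{\rm o}\|_n^2\,\Pi_L({\rm d}f|Y)\le4\|f^{\rm o}-f^*\|_n^2+C\Big\{d^{1+\gamma_L}r_n+\frac dn\log\frac{Me}{d}+\frac{d\log L}n\Big\}.$$
*For $L=\infty$ the same bound holds without the last term. By convexity, these are also bounds on ${\rm E}\|\hat f_L-f^{\rm o}\|_n^2$.*

The proof is in Appendix B. For $\theta=s$ and finite $L$, both proofs apply with an extra factor $L^2$ in front of $d^{1+\gamma_L}r_n$.

Theorem 6 of Suzuki (2012) gives $d^2r_n$, and optimizing his Theorem 3 jointly over the components gives $d^{1+s/(s+\theta)}r_n$. Already $\gamma_1$ is smaller than $s/(s+\theta)$. For $\theta>s$, the original estimator attains $d\,r_n$, the usual minimax order for independent covariates (Raskutti et al., 2012).

For example, take Lipschitz components on an interval and a Sobolev RKHS of order two. Then $s=1/4$, $\theta=1/2$, and the factor multiplying $n^{-2/3}$ is as follows.

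| $L$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| factor | $d^{7/6}$ | $d^{25/24}$ | $d^{79/78}$ | $d$ |

Unequal weights help for the following reason. A large bias arises when the high-frequency parts of many components point in the same direction. In that case a few kernels can fit these parts on behalf of all the others. Because the cost $t^s$ in (2) is concave, it is cheaper to raise a few weights greatly than to raise all of them. Such alignment can occur in groups of every size, and one value of the weight serves only a limited range of sizes.

### 4.2. Lower Bounds for Matérn Priors

We now show that these exponents are exact. In this subsection $M=d$, the noise is $\mathcal N(0,\sigma^2)$, and $\beta\ge4\sigma^2$. Every $k_m$ is the periodic Matérn kernel
$$k(x,x')=\sum_{j\in\mathbb Z}\mu_je^{2\pi{\rm i}j(x-x')},\qquad\mu_j=(1+j^2)^{-1/(2s)},$$
whose RKHS $\mathcal H$ is the Sobolev space of order $1/(2s)$ on $\mathbb R/\mathbb Z$.

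Let $d$ and $n$ be powers of two with $n\ge d^{C_1}$, where $C_1$ is a sufficiently large constant, and put $N=n/d$. The covariates of each observation form an arithmetic progression:
$$x^{(m)}_{(i_1,i_2)}=\frac{i_1}N+\frac{m\,i_2}d\pmod 1,\qquad(i_1,i_2)\in\mathbb Z_N\times\mathbb Z_d.\tag{4}$$
Each covariate is uniform on a regular grid, and the design is invariant under cyclic shifts of $m$. Assumption 1(a) holds when $C_0$ is at least a constant depending on $s$ (Appendix C), which we assume from now on.

We call $f^{\rm o}$ a *symmetric truth* if $f^{\rm o}(x)=\sum_{m=1}^d\varphi(x^{(m)})$ for a single function $\varphi$ satisfying Assumption 1(b). The functions $\varphi$ below may depend on $n$, $d$ and $L$.

#### 4.2.1. Estimators with $L$ Scales

**Theorem 4 (Lower bound with $L$ scales)** *Let $s,\theta\in(0,1)$ and $L\le\infty$.*

*(i) There is a symmetric truth such that, with probability at least $1-1/n$,*
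$$\inf_{t\in\mathcal T_L}\|S_tY-f^{\rm o}\|_n^2\ge c\,d^{1+\gamma_L}r_n .$$

*(ii) There is a symmetric truth such that*
$${\rm E}\|\hat f_L-f^{\rm o}\|_n^2\ge c\,d^{1+\gamma_L}r_n/\min(L+1,\log_2d)^3 .$$

The proof is in Appendix D. Part (i) applies to every rule for choosing the $L$ values and assigning them to the kernels, including rules that know $f^{\rm o}$. By Jensen's inequality conditionally on $t$, it also bounds the posterior risk of every scale prior supported on $\mathcal T_L$. Part (ii) shows that, for fixed $L$, Theorem 3 is sharp for the posterior mean as well.

Let $\mathcal R_L$ be the supremum of ${\rm E}\inf_{t\in\mathcal T_L}\|S_tY-f^{\rm o}\|_n^2$ over all kernels, designs and functions $f^{\rm o}=f^*$ satisfying Assumption 1. Theorems 2 and 4, together with (3), answer our question.

**Corollary 5 (Number of scales)** *If $\theta\ne s$, then $\mathcal R_L\asymp d^{1+\gamma_L}r_n$ uniformly in $L$, for $d,n$ as above. In particular, as $d\to\infty$, the ratio $\mathcal R_{L}/\mathcal R_\infty$ stays bounded if and only if*
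$$L\ge\frac{\log\log d}{|\log q|}-O(1).$$

The posterior of the original estimator does make use of unequal scales. The following is also proved in Appendix D.

**Corollary 6 (Symmetry breaking)** *Let $\theta>s$ and $L=\infty$. There is a symmetric truth such that, with probability at least $3/4$ over the data and a posterior draw of $t$, the mean of $t_1,\dots,t_d$ is at least $c\,d^{(1-\theta)/\theta}$ times their median.*

#### 4.2.2. Convex Multiple Kernel Learning

Convex MKL learns one weight per kernel, so one might expect it to behave like the case $L=\infty$. We show that it behaves like $L=1$.

Call $\hat f=\sum_m\hat h_m$ a *convex MKL fit* if $(\hat h_m)$ minimizes, with a finite value,
$$\Big\|Y-\sum_mh_m\Big\|_n^2+\Omega\big((\|h_m\|_n,\|h_m\|_{\mathcal H})_{m=1}^d\big).$$
Here $\Omega$ is any $[0,\infty]$-valued function that is convex, nondecreasing in each argument, and invariant under permutations of the $d$ pairs. It may depend on $Y$ and on $f^{\rm o}$.

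With tuning parameters common to the $d$ identical kernels, this includes:

- $\ell_1$-MKL and $\ell_p$-MKL (Bach et al., 2004; Kloft et al., 2011);
- elastic-net MKL (Suzuki and Sugiyama, 2013);
- the RKHS forms of the sparsity-smoothness penalties of Meier et al. (2009), Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Tan and Zhang (2019).

**Theorem 7 (Convex MKL)** *Let $s,\theta\in(0,1)$. There is a symmetric truth such that, with probability at least $1-1/n$, every convex MKL fit satisfies*
$$\|\hat f-f^{\rm o}\|_n^2\ge c\,d^{1+\gamma_1}r_n,\qquad\gamma_1=\frac{s(1-\theta)}{s+\theta}.$$

The proof is in Appendix E. By Theorem 2, ridge regression with equal weights attains this bound, so it is the exact worst-case rate of the class. For $\theta\neq s$, the risk of Bayesian-MKL on the same instance is smaller by a factor of order at least $d^{\gamma_1-\gamma_\infty}$. The exponent $\gamma_1$ tends to zero as $\theta\to1$, in agreement with the known results under correct specification.

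## 5. Conclusion and Discussion

We determined how the risk of a misspecified additive kernel model depends on the number of distinct scales. Independent scale priors turn out to be useful even when all components are the same, because they let a few kernels absorb the bias that many components share. Order $\log\log d$ different values are needed for this. Convex symmetric penalties cannot obtain the same gain.

Our lower bounds are worst-case statements. They use periodic kernels, a strongly dependent design, and $n$ at least a power of $d$. It would be interesting to know how much of the effect remains for typical correlated designs. At $\theta=s$, our bounds identify the exponent for each $L$ but differ by a factor $L^2$, so the exact number of scales needed there remains open.

## Appendix A. Proof of Theorem 2

By (3), $d^{\gamma_L}\le e\,d^{\gamma_\infty}$ for large finite $L$. It therefore suffices to treat $L<\infty$.

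Take real numbers $1=b_0\le b_1\le\dots\le b_L$ with $b_L\ge d$. For $l=1,\dots,L$, put
$$T_l=\big(nb_l^{1-\theta}b_{l-1}^{1+\theta}\big)^{\frac1{s+\theta}},\qquad\tau_l=\frac{T_lb_l}{b_{l-1}}=\big(nb_l^{1+s}b_{l-1}^{1-s}\big)^{\frac1{s+\theta}},\qquad e_l=\frac{b_l^v}{b_{l-1}^u}.$$
The $\tau_l$ are nondecreasing, and substitution gives
$$\frac{T_l^s}{nb_{l-1}}=b_l\tau_l^{-\theta}=\frac{b_{l-1}\tau_l^{1-\theta}}{T_l}=r_ne_l.\tag{5}$$

Let $\eta_{m,l}$ be independent Bernoulli variables with means $1/b_{l-1}$, and set $t_m=\max_l\eta_{m,l}T_l$ for $m\in I_0$. Since $\eta_{m,1}=1$, we have $t_m\in\{T_1,\dots,T_L\}$. By (5), ${\rm E}t_m^s/n\le r_n\sum_le_l$.

Put $\Delta_{m,1}=h_m(\tau_1)$, and $\Delta_{m,l}=h_m(\tau_l)-h_m(\tau_{l-1})$ for $l\ge2$. Assumption 1(b) gives
$$\|\Delta_{m,l}\|_{\mathcal H_m}\le2R\tau_l^{(1-\theta)/2}\quad(l\ge1),\qquad\|\Delta_{m,l}\|_n\le2R\tau_{l-1}^{-\theta/2}\quad(l\ge2).$$
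In (1) we use $\tilde h_m=\sum_l\eta_{m,l}b_{l-1}\Delta_{m,l}$, whose mean is $h_m(\tau_L)$. By independence, $d\le b_L$ and (5),
$${\rm E}\Big\|f^*-\sum_m\tilde h_m\Big\|_n^2\le R^2d^2\tau_L^{-\theta}+4R^2d\sum_{l=2}^Lb_{l-1}\tau_{l-1}^{-\theta}\le4R^2d\,r_n\sum_{l=1}^Le_l.$$
Since $t_m\ge T_l$ whenever $\eta_{m,l}=1$, Minkowski's inequality and (5) give
$$\Big({\rm E}\frac{\|\tilde h_m\|^2_{\mathcal H_m}}{t_m}\Big)^{1/2}\le2R\sum_l\Big(\frac{b_{l-1}\tau_l^{1-\theta}}{T_l}\Big)^{1/2}=2R\sum_l\sqrt{r_ne_l}.$$
Combining the three estimates,
$${\rm E}_t\Big[B(f^*,t)+\frac1n\sum_mt_m^s\Big]\le Cd\,r_n\Big(\sum_l\sqrt{e_l}\Big)^2.\tag{6}$$

It remains to choose the $b_l$. Define
$$\omega_0=0,\qquad\omega_l=\frac{\gamma_L\log d}{v}\,(1+q+\dots+q^{l-1}).$$
Then
$$\omega_L=\log d,\qquad v\omega_l-u\omega_{l-1}=\gamma_L\log d.\tag{7}$$

- If $\theta>s$, then $u>v$. Take $b_l=e^{\omega_l+l}$, which gives $e_l=d^{\gamma_L}e^{u-(u-v)l}$.
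- If $\theta<s$, then $u<v$. Take $b_l=\max\{1,e^{\omega_l-(L-l)}\}$, and apply (6) to the part of the sequence that starts at its last term equal to $1$. The remaining indices satisfy $e_l\le d^{\gamma_L}e^{u-(v-u)(L-l)}$.

In both cases $(\sum_l\sqrt{e_l})^2\le Cd^{\gamma_L}$, which proves the first assertion. If $\theta=s$, the choice $b_l=e^{\omega_l}$ gives $L^2d^{\gamma_L}$ instead.

Finally, for fixed $t$ and $f^{\rm o}=f^*$,
$${\rm E}\|S_tY-f^*\|_n^2\le\|(I+U_t)^{-1}f^*\|_n^2+\frac{\sigma^2}n{\rm tr}\,S_t^2\le B(f^*,t)+\frac{\sigma^2}nD(t).$$
The second assertion now follows from (2). ∎

## Appendix B. Proof of Theorem 3

By Theorem 2 there is $t^*\in\mathcal T_L$ with support $I_0$, with nonzero entries at least $n^{1/(s+\theta)}$, such that
$$B(f^*,t^*)+\frac1n\sum_m(t_m^*)^s\le Cd^{1+\gamma_L}r_n.$$
Let $\mathcal V=\{t:t_m^*\le t_m\le2t_m^*\text{ for all }m\}$. By (1) and (2), every $t\in\mathcal V$ satisfies
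$$B(f^{\rm o},t)\le2\|f^{\rm o}-f^*\|_n^2+2B(f^*,t^*),\qquad D(t)\le C\sum_m(t^*_m)^s.$$

Let $T$ be a nonzero entry of $t^*$ and put $\lambda=2n/(\beta T)$. A standard exponential variable lies in $[\lambda/2,\lambda]$ with probability at least $(\lambda/2)e^{-\lambda}$. This is at least $e^{-CT^s}$, because $1\le n\le T^{s+\theta}\le T^{1+s}$.

For finite $L$, we require this event for one exponential variable per distinct value of $t^*$, and we require each kernel to pick the corresponding variable. Hence
$$-\log\nu_L(\mathcal V)\le-\log\pi_{I_0}+d\log L+C\sum_m(t_m^*)^s.$$
For $L=\infty$ we require the event once per kernel, and the term $d\log L$ is absent. Also $-\log\pi_{I_0}\le Cd\log(Me/d)$. Restricting the integral in Theorem 1 to $\mathcal V$ completes the proof. ∎

## Appendix C. Structure of the Design (4)

**A convention.** Put $J_*=nr_n=n^{s/(s+\theta)}$ and $J_0=\sqrt{J_*}$. Call a quantity *moderate* if it lies between $d^{-C}$ and $d^C$. Since $d\ge2$, positive constants are moderate. The numbers $1,J_0,J_*,n$ are increasing powers of $n$. We choose $C_1$ last, so large that each of these numbers exceeds all the moderate multiples of its predecessor that occur below. No other constant depends on $C_1$. In particular $2d$ divides $N$.

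**Diagonalization.** The characters of $\mathbb Z_N\times\mathbb Z_d$ form an orthonormal basis of the complex functions on the design. The restriction of $e^{2\pi{\rm i}jx^{(m)}}$ is the character
$$\psi_{j,m}(i_1,i_2)=\exp\{2\pi{\rm i}(ji_1/N+jmi_2/d)\}.$$
It is $N$-periodic in $j$, and we take $j\in(-N/2,N/2]$. The matrix $K_m$ has eigenvalue $\bar\mu_j=\sum_{k\in\mathbb Z}\mu_{j+kN}$ on $\psi_{j,m}$ and vanishes on all other characters. Since $1/s>1$,
$$\mu_j\le\bar\mu_j\le C\mu_j,$$
which gives Assumption 1(a). By the Cauchy–Schwarz inequality, each $h\in\mathcal H$ satisfies on the design
$$h(x^{(m)})=\sum_ja_j\psi_{j,m},\qquad\sum_j|a_j|^2/\bar\mu_j\le\|h\|_{\mathcal H}^2.\tag{8}$$

For a divisor $b$ of $d$, a *$b$-block* is a residue class of $\{1,\dots,d\}$ modulo $d/b$. There are $d/b$ such blocks, each of size $b$. We have $\psi_{j,m}=\psi_{j',m'}$ exactly when $j=j'$ and $m,m'$ lie in the same $\gcd(j,d)$-block $G$. Writing $t(G)=\sum_{m'\in G}t_{m'}$, we obtain
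$$S_t\psi_{j,m}=\frac{\bar\mu_jt(G)}{1+\bar\mu_jt(G)}\,\psi_{j,m}.\tag{9}$$
Thus an odd frequency belongs to one kernel only, while a multiple of $d$ is shared by all kernels.

**The noise.** Let $\xi_{j,m}$ be the coefficient of $\xi$ on $\psi_{j,m}$. Let $\mathcal A$ be the event that, for all $m$ and all $z\in[J_0,N/2]$,
$$\sum_{|j|\le z,\ j\text{ odd}}|\xi_{j,m}|^2\ge\frac{\sigma^2z}{4n},\qquad\sum_{|j|\le z}|\xi_{j,m}|^2\le\frac{8\sigma^2z}n,\qquad\max_j|\xi_{j,m}|^2\le\frac{\sigma^2J_0}n.\tag{10}$$
After multiplication by $n/\sigma^2$, the two sums are chi-square variables with $z+O(1)$ and $2z+O(1)$ degrees of freedom. They change only at integer $z$. Chi-square tail bounds and a union bound give ${\rm P}(\mathcal A^c)\le Cne^{-cJ_0}\le1/n$.

## Appendix D. Proofs of Theorem 4 and Corollary 6

**The truth.** Let $\mathcal B\subset\{2,4,\dots,d\}$ be a nonempty set of powers of two. Let $\Gamma$ be a moderate multiple of $r_n$, and put $J=(d/\Gamma)^{s/\theta}$, which is a moderate multiple of $J_*$. For $b\in\mathcal B$, let $j_b$ be the smallest odd multiple of $b$ that is at least $Jb^{s/\theta}$. Then
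$$\gcd(j_b,d)=b,\qquad Jb^{s/\theta}\le j_b\le3Jb^{s/\theta}<N/2.$$
Define
$$\varphi(x)=2c_0\sum_{b\in\mathcal B}j_b^{-\theta/(2s)}\cos(2\pi j_bx).$$
Every interval $[z,2z]$ contains a bounded number of the $j_b$. Truncating $\varphi$ at frequency $\tau^s$ therefore gives sup-norm error at most $Cc_0\tau^{-\theta/2}$ and RKHS norm at most $Cc_0\tau^{(1-\theta)/2}$. For a small constant $c_0$, the function $f^{\rm o}=\sum_m\varphi(x^{(m)})$ is thus a symmetric truth.

For each $b$-block, $f^{\rm o}$ has coefficient $\phi_b=c_0b\,j_b^{-\theta/(2s)}$ on the character of frequency $j_b$ attached to that block. Hence
$$\frac db\,\phi_b^2\asymp\Gamma,\qquad\|f^{\rm o}\|_n^2\le C|\mathcal B|\Gamma.\tag{11}$$
Since $\phi_b^2$ is a moderate multiple of $J_*/n$, on $\mathcal A$ we have
$$|\xi_{j_b,m}|\le\phi_b/(16|\mathcal B|).\tag{12}$$

Call a $b$-block $G$ *active* if $\bar\mu_{j_b}t(G)\ge1$. An active block satisfies
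$$t(G)\ge c_2J^{1/s}b^{1/\theta}\tag{13}$$
for a constant $c_2$. Say that $t$ *resolves* $b$ if at least half of the $b$-blocks are active. Write $\ell(t)=\|S_tY-f^{\rm o}\|_n^2$. The next two estimates hold on $\mathcal A$ for all $t$ simultaneously.

**Bias.** On an inactive block the factor in (9) is less than $1/2$. By (12), the error in that coefficient is at least $\phi_b/4$. With (11), this gives
$$\ell(t)\ge c\Gamma\quad\text{if $t$ fails to resolve some }b\in\mathcal B.\tag{14}$$

**Variance.** The truth has no odd frequencies. For odd $j$ with $|j|\le z_m:=\min(t_m^s,N)/2$, we have $t_m\bar\mu_j\ge1$, so the error on $\psi_{j,m}$ is at least $|\xi_{j,m}|/2$. These characters are all distinct. Applying (10) to each $m$ with $z_m\ge J_0$ gives
$$\ell(t)\ge\frac cn\Big(\sum_m\min(t_m^s,N)-2dJ_0\Big).\tag{15}$$

**Proof of Theorem 4(i).** Since $\mathcal T_\infty=\mathcal T_d$ and $\gamma_d\ge\gamma_\infty$, we may replace $L=\infty$ by $L=d$. Let $\mathcal B=\{b_0,\dots,b_L\}$ be the set in Lemma 8, and put $\Psi=d^{1+\gamma_L}r_n$.

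Suppose $t\in\mathcal T_L$ resolves every $b\in\mathcal B$. By (13), Lemma 8 applies to $t/(c_2J^{1/s})$ and yields
$$\sum_mt_m^s\ge X:=c\,dJ\,d^{\gamma_L(s+\theta)/\theta}=c\,n\Psi(\Psi/\Gamma)^{s/\theta}.$$
The number $X$ is a moderate multiple of $J_*$, so $4dJ_0\le X\le N$. Hence $\sum_m\min(t_m^s,N)\ge X$, and (15) shows that on $\mathcal A$,
$$\ell(t)\ge c\,\Psi(\Psi/\Gamma)^{s/\theta}\quad\text{if $t\in\mathcal T_L$ resolves every }b\in\mathcal B.\tag{16}$$
Taking $\Gamma=\Psi$ in (14) and (16) proves (i).

**Proof of Theorem 4(ii).** We use only that the prior of $t$ is supported on $\mathcal T_L$ and has mass at least $1-\zeta$ at zero. So $L=\infty$ may again be replaced by $d$.

Keep $\mathcal B$ and $\Psi$, and put $p=|\mathcal B|\le\min(L+1,\log_2d)$. Take $\Gamma=\Psi(C'p)^{-\theta/(s+\theta)}$ for a large constant $C'$. The lower bound in (16) is then $cC'p\Gamma$.

Restrict the integral in Theorem 1 to $t=0$. With Jensen's inequality and (11), this gives
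$${\rm E}\int\ell(t)\,\nu_L({\rm d}t|Y)\le2\|f^{\rm o}\|_n^2+C/n\le Cp\Gamma.$$
For $C'$ large enough, Markov's inequality shows that the following event has probability at least $1/2$: $\mathcal A$ holds, and with posterior probability at least $1/2$ some $b\in\mathcal B$ is unresolved. On this event, one particular $b$ is unresolved with posterior probability at least $1/(2p)$.

For each $b$-block $G$, let $\bar S_G\in[0,1]$ be the posterior mean of the factor in (9) at frequency $j_b$. The average of $1-\bar S_G$ over the blocks is at least $1/(8p)$. By (12), the error of $\hat f_L$ in the coefficient attached to $G$ is at least $(1-\bar S_G)\phi_b-\phi_b/(16p)$. The average absolute error is therefore at least $\phi_b/(16p)$. By Cauchy–Schwarz and (11),
$$\|\hat f_L-f^{\rm o}\|_n^2\ge c\Gamma/p^2\ge c\Psi/p^3 .\qquad∎$$

**Proof of Corollary 6.** Take $\mathcal B=\{d\}$ and $\Gamma=C'd\,r_n$. By Theorem 3 and Markov's inequality, with probability at least $3/4$ the event $\mathcal A$ holds and $\ell(t)\le Cd\,r_n$. Here $C$ does not depend on $C'$.

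For $C'$ large enough, (14) forces $t$ to resolve $d$. Since $J\asymp J_*$, (13) shows that the mean weight is at least $cJ_*^{1/s}d^{(1-\theta)/\theta}$. On the other hand, (15) gives $\sum_m\min(t_m^s,N)\le CdJ_*$, so the median weight is at most $CJ_*^{1/s}$. ∎

## Appendix E. Proof of Theorem 7

Let $\eta,\delta\in(0,1/2)$ be small constants, chosen at the end. In this proof $c$ and $C$ do not depend on them. Put $\epsilon^2=\eta\,d^{\gamma_1}r_n$. Let $j_*$ be the largest multiple of $d$ not exceeding $(c_0\sqrt d/\epsilon)^{2s/\theta}$. By the convention of Appendix C,
$$c\,(d/\epsilon^2)^{s/\theta}\le j_*<N/2,\qquad\epsilon\le c_0 .$$
Take
$$\varphi(x)=2\epsilon\cos(2\pi x)+2\epsilon d^{-1/2}\cos(2\pi j_*x).$$
For a small constant $c_0$, truncation at frequency $\tau^s$ again verifies Assumption 1(b). The truth has coefficient $\epsilon$ on each of the $d$ characters $\psi_{1,m}$, and coefficient $\sqrt d\,\epsilon$ on the common character of frequency $j_*$. Counting their conjugates, $\|f^{\rm o}\|_n=2\sqrt d\,\epsilon$.

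Work on $\mathcal A$, and suppose that a convex MKL fit $\hat f=\sum_m\hat h_m$ satisfies
$$\|\hat f-f^{\rm o}\|_n\le\delta\sqrt d\,\epsilon.\tag{17}$$
We derive a contradiction, which proves the theorem with constant $\delta^2\eta$.

**Step 1: the average norms are large.** Put $\bar e=\frac1d\sum_m\|\hat h_m\|_n$ and $\bar H=\frac1d\sum_m\|\hat h_m\|_{\mathcal H}$. Only $\hat h_m$ contributes to the coefficient on $\psi_{1,m}$, so (17) and Cauchy–Schwarz give $\bar e\ge\epsilon/2$.

The coefficient of $\hat f$ at frequency $j_*$ has modulus at least $\sqrt d\,\epsilon/2$. By (8), its modulus is at most $d\bar H\bar\mu_{j_*}^{1/2}$. Therefore
$$z:=(\bar H/\epsilon)^{2s}\ge c\,d^{-s}j_*\ge c\,d^{s(1-\theta)/\theta}\epsilon^{-2s/\theta}=c\,\eta^{-(s+\theta)/\theta}n\epsilon^2.$$
Put $z'=\min(z,N/2)$. Since $n\epsilon^2/\eta=d^{\gamma_1}J_*\le N/2$, we get
$$z'\ge c\,n\epsilon^2/\eta\ge cJ_*.\tag{18}$$

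**Step 2: a competitor that fits the noise.** Let $g_m$ be the positive multiple of the real trigonometric polynomial
$$\sum_{|j|\le z',\ j\text{ odd}}\xi_{j,m}e^{2\pi{\rm i}jx}$$
for which $\|g_m\|_n=2^{-1-1/(4s)}\epsilon$. Then $\|g_m\|_n\le\bar e$, and
$$\|g_m\|_{\mathcal H}\le(2z^2)^{1/(4s)}\|g_m\|_n\le\bar H.$$
By symmetry and convexity, replacing each pair $(\|\hat h_m\|_n,\|\hat h_m\|_{\mathcal H})$ by $(\bar e,\bar H)$ does not increase $\Omega$. By monotonicity, the penalty of $(g_m)$ is at most that of $(\hat h_m)$. Hence $g=\sum_mg_m$ satisfies $\|Y-\hat f\|_n\le\|Y-g\|_n$.

The $g_m$ are orthogonal on the design, so $\|g-f^{\rm o}\|_n\le\frac52\sqrt d\,\epsilon$. Expanding the squares and using the first inequality in (10), we obtain
$$c\,d\epsilon\sqrt{z'/n}\le\langle\xi,g\rangle_n\le\langle\xi,\hat f\rangle_n+4d\epsilon^2.\tag{19}$$

**Step 3: the fit is less correlated with the noise.** Put $w=\min(z/\delta,N/2)$, so that $z'\le w\le z'/\delta$. Let $P$ be the projection onto the span of all $\psi_{j,m}$ with $|j|\le w$. By (10) and (17),
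$$\langle\xi,P(\hat f-f^{\rm o})\rangle_n\le C\sqrt{dw/n}\;\delta\sqrt d\,\epsilon\le C\sqrt\delta\,d\epsilon\sqrt{z'/n}.$$
The absolute values of the coefficients of $f^{\rm o}$ sum to at most $4d\epsilon$, so
$$\langle\xi,Pf^{\rm o}\rangle_n\le Cd\epsilon\sqrt{J_0/n}.$$

If $w=N/2$, then $(I-P)\hat f=0$. Otherwise $w=z/\delta$ and $z'=z$. In that case, summing the second inequality in (10) over dyadic ranges gives $\sum_{|j|>w}\bar\mu_j|\xi_{j,m}|^2\le Cw^{1-1/s}/n$. By (8),
$$\langle\xi,(I-P)\hat f\rangle_n\le Cd\bar H\sqrt{w^{1-1/s}/n}=C\delta^{\frac{1-s}{2s}}\,d\epsilon\sqrt{z'/n}.$$

Insert these three bounds in (19), divide by $d\epsilon\sqrt{z'/n}$, and use (18). The result is
$$c\le C\Big(\sqrt\delta+\delta^{\frac{1-s}{2s}}+\sqrt\eta+\sqrt{J_0/J_*}\Big).$$
This is false when $\delta$ and $\eta$ are small and $C_1$ is large. ∎

## Appendix F. Auxiliary Lemma

**Lemma 8** *Let $d\ge2$ be a power of two, let $L<\infty$, and let $\omega_0,\dots,\omega_L$ be as in (7). Let $b_l$ be the smallest power of two that is at least $\max(2,e^{\omega_l})$. Suppose that $a\in[0,\infty)^d$ has at most $L$ distinct nonzero values. Suppose also that, for each $l=0,\dots,L$, at least half of the $b_l$-blocks $G$ satisfy $\sum_{m\in G}a_m\ge b_l^{1/\theta}$. Then*
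$$W:=\frac1d\sum_ma_m^s\ge\frac18\,d^{\gamma_L(s+\theta)/\theta}.$$

**Proof** Let $A_1<\dots<A_{L'}$, with $L'\le L$, be the nonzero values. Put $A_0=0$, $A_{L'+1}=\infty$ and $\rho_i=A_i^s/(4W)$.

Fix $b\in\{b_0,\dots,b_L\}$, and let $i=i(b)$ be the index with $\rho_i\le b<\rho_{i+1}$. The number of entries exceeding $A_i$ is at most $dW/A_{i+1}^s<d/(4b)$. Hence at least $d/(4b)$ blocks have sum at least $b^{1/\theta}$ and contain no entry exceeding $A_i$. This forces $i\ge1$, and
$$\frac d{4b}\,b^{1/\theta}\le\sum_{m:\,a_m\le A_i}a_m\le A_i^{1-s}\,dW.$$
Substituting $A_i=(4W\rho_i)^{1/s}$ gives
$$4W\ge b^{s(1-\theta)/\theta}\rho_i^{-(1-s)}.\tag{20}$$

The map $l\mapsto i(b_l)$ is nondecreasing. It has $L+1$ arguments and at most $L$ values, so $i(b_{l-1})=i(b_l)=:i$ for some $l\ge1$. Apply (20) with $b=b_l$, and use $\rho_i\le b_{l-1}\le2e^{\omega_{l-1}}$ and $b_l\ge e^{\omega_l}$. By (7),
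$$4W\ge2^{-(1-s)}\exp\Big\{\frac{s+\theta}\theta\,(v\omega_l-u\omega_{l-1})\Big\}\ge\frac12\,d^{\gamma_L(s+\theta)/\theta}.\qquad∎$$
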